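\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbN}{\mathbb N}
\newcommand{\sP}{\mathcal P}
\newcommand{\sK}{\mathcal K}
\newcommand{\sD}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Optimal and Selfish Scattering in Transitory Queues\\ with Light-Tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a transitory single-server queue, $n$ jobs with service times of order $1/n$ draw their arrival epochs independently from a common law on $[0,1]$. We ask which law makes it least likely that the workload ever exceeds a level $w$. The service times are i.i.d., atomless with support $[0,\infty)$, and light-tailed, with a moment generating function that diverges at the edge of its domain. The level $w$ is high enough for overflow to be avoidable. We prove that the smallest overflow probability has exact order $n^{1/2-1/k}e^{-nJ}$, where $J$ is an explicit minimum over the integers and $k$ is its largest minimizer. Uniform scattering attains the exponent $J$ if and only if its dominant time-scale divides the horizon. If each job instead minimizes the probability that its own sojourn time exceeds $w$, then symmetric equilibria exist and converge to an explicit law, made of an atom followed by finitely many waves. They attain the optimal exponent, and their price of anarchy relative to the best common law has exact order $n^{(k+1)/(2k)}$.
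\end{abstract}

\section{Introduction}

We determine how the arrivals to a transitory queue should be spread over time to make overflow as unlikely as possible, and how they are spread when every job looks only after itself. The traffic model is that of \cite{HJW,Ho}.

\begin{definition}[Scattering Law]
A population of $n$ jobs has scattering law $F$, a probability measure on $[0,1]$, if its arrival epochs $T_1,\ldots,T_n$ are independent with law $F$.
\end{definition}

\noindent
The jobs bring service requirements $\nu_1/n,\ldots,\nu_n/n$ to a single first-in-first-out server, where the $\nu_i$ are i.i.d.\ with mean $\rho$ and moment generating function $M$. This is the $RS/GI/1$ queue. All our results assume that $\nu_1$ is atomless with support $[0,\infty)$, that $M$ is finite near zero and diverges at the right end of its domain, and that the overflow level satisfies $w>\max\{0,\rho-1\}$.

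Honnappa \cite{Ho} began the study of rare events in this queue, concentrating on uniform scattering and on the probability that the workload exceeds a buffer. Glynn and Honnappa \cite[Theorem 6.1]{GH} found the logarithmic asymptotics of the workload at a fixed time when $F$ has a positive continuous density. They give two reasons for singling out the uniform law. It is a robust way for a designer to spread load, and it is the equilibrium of a fluid game in which customers choose when to arrive. Neither reason refers to rare events. We therefore ask whether uniform scattering is the safest, and whether jobs that fear only a rare long delay would choose it. The first answer depends on a divisibility condition. The second answer is no.

The large deviations results of \cite{Ho,GH} treat the arrival law as given, as do the exact analysis in \cite{MR} and the recent work on unpunctual scheduled arrivals in \cite{DM}. The choice of the law is studied in the literature on strategic arrivals, which starts with \cite{GlH} and is surveyed in \cite{HR21}. With linear waiting and tardiness costs, the fluid equilibrium is uniform and the price of anarchy is $2$ \cite{JJS}; convergence to this equilibrium is proved for exponential service in \cite{JS}. For mean waiting time, Hassin and Kleiner \cite{HK} find a socially optimal law with atoms at both ends of the horizon, a feature shared by the laws we construct.

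Closest to our game is that of Haviv and Ravner \cite{HR15}, whose customers minimize the probability of being blocked at a Markovian queue with finitely many places. They characterize the equilibrium, bound the price of anarchy, and give a fluid approximation consisting of an atom followed by a uniform density. A fluid model cannot select an equilibrium when losses are rare, since a continuum of laws then has zero fluid cost. We know of no earlier work that identifies the limit in this regime, or that optimizes the overflow exponent over scattering laws.

Our results are expressed through the function
\begin{equation}\label{eq:f}
f(\ell):=\sup_{\theta\ge0}\big\{\theta(w+\ell)-\log\big(1+\ell(M(\theta)-1)\big)\big\},\qquad 0<\ell\le1 .
\end{equation}
This is the cost, under uniform scattering, of an overflow that builds up over an interval of length $\ell$. It has a unique minimizer $\ell^*$, which we call the \emph{dominant time-scale} by analogy with queues fed by many sources \cite{CW}. Put
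\begin{equation}\label{eq:J}
J:=\min_{q\in\bbN}f(1/q),\qquad \sK:=\{q\in\bbN: f(1/q)=J\},\qquad k:=\max\sK .
\end{equation}
Theorem~\ref{thm:opt} shows that the infimum of the overflow probability over all scattering laws has exact order
\[
n^{1/2-1/k}e^{-nJ}.
\]
The uniform law has exponent $f(\ell^*)$, so it is exponentially worse than the optimum unless $1/\ell^*$ is an integer. The main difficulty is the lower bound, which must hold for laws that depend on $n$ and have no regularity. Proposition~\ref{prop:product} obtains it by cutting the horizon into $k$ blocks and bounding the \emph{product} of $k$ overflow probabilities. The fractional power of $n$ comes from taking a geometric mean.

In Theorem~\ref{thm:eq} each job chooses its epoch to minimize the probability that its sojourn time exceeds $w$. We show that symmetric equilibria exist, and that their distribution functions are uniformly within $O(n^{-1}\log n)$ of
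\begin{equation}\label{eq:H}
H(t):=\min_{j\in\bbN}\,j\,h(t/j),\qquad\text{where}\quad
h(\ell):=\sup_{\theta>0:\,M(\theta)<\infty}\frac{e^{\theta(w+\ell)-J}-1}{M(\theta)-1}.
\end{equation}
The law $H$ has an atom at zero, followed by $\min\sK$ waves. Its density rises during each wave and drops abruptly between waves. The equilibrium probability of a long delay has exact order $n^{-1/(2k)}e^{-nJ}$. Selfish jobs thus attain the optimal exponent, but they suffer more long delays than under the best common law, by a factor of order $n^{(k+1)/(2k)}$. Corollary~\ref{cor:loss} shows that the limit and the exponent are the same when the buffer is finite and jobs are lost.

Two ideas are borrowed. Our tail estimates are uniform versions of those of Bahadur and Ranga Rao \cite{BR}. The passage from $h$ to $H$ is the subadditive closure of network calculus \cite{Ch,LT}, applied here to a constraint on probability mass.

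\subsection{Notation}
We write $\bbN=\{1,2,\ldots\}$, and $\sP$ for the set of probability measures on $[0,1]$. For $F\in\sP$, the masses of an interval and a point are $F[s,t]$ and $F\{t\}$, and $F(t):=F[0,t]$. The letters $c$ and $C$ denote positive finite constants that may change from line to line. They may depend on $w$ and the service distribution, but not on $n$ or $F$. The same holds for the threshold implicit in `for large $n$'. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$ for large $n$.

\section{Model}

Let $n\ge2$. Job $i$ has an epoch $T_i$ with law $F\in\sP$, a service requirement $\nu_i/n$, and a label that is uniform on $[0,1]$. All these variables are independent. Jobs are served in order of arrival, and simultaneous arrivals in increasing order of their labels. The queue starts empty and the server works at unit rate until every job has left. Let $M(\theta):=\bbE e^{\theta\nu_1}$, $\theta_\infty:=\sup\{\theta:M(\theta)<\infty\}$ and $\rho:=\bbE\nu_1$. The following is in force throughout.

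\begin{assumption}\label{as}
The $\nu_i$ are i.i.d., and their law is atomless with support $[0,\infty)$. Moreover $0<\theta_\infty\le\infty$, $M(\theta)\to\infty$ as $\theta\uparrow\theta_\infty$, and $w>\max\{0,\rho-1\}$.
\end{assumption}

Every gamma law qualifies. If $w<\rho-1$, the law of large numbers forces an overflow whatever the scattering law. The assumption implies that
\begin{equation}\label{eq:steep}
M(\theta)e^{-\theta x}\to\infty\quad\text{as }\theta\uparrow\theta_\infty,\text{ for every }x .
\end{equation}
When $\theta_\infty=\infty$ this follows from the unboundedness of the support.

Let $A^n(I):=n^{-1}\sum_{i=1}^n\nu_i\ind\{T_i\in I\}$. The workload at clock time $t$, including arrivals at $t$, is
\begin{equation}\label{eq:W}
W^n(t)=\max_{0\le s\le t}\big\{A^n[s,t]-(t-s)\big\}.
\end{equation}
Call a job \emph{late} if its sojourn time exceeds $w$, and let $N^n$ be the number of late jobs. The maximal workload equals the maximal sojourn time, so the \emph{overflow probability} is
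\[
P_n(F):=\bbP_F\Big(\max_{0\le t\le 1}W^n(t)>w\Big)=\bbP_F(N^n\ge1)\le\bbE_FN^n .
\]

Let $r_F(t,u)$ be the probability that a job with epoch $t$ and label $u$ is late when the other $n-1$ jobs use the law $F$. It is nondecreasing in $u$. The \emph{risk} of arriving at $t$ is $r_F(t):=\int_0^1r_F(t,u)\,du$, and
\begin{equation}\label{eq:EN}
\bbE_FN^n=n\int r_F(t)\,F(dt).
\end{equation}

\begin{definition}[Equilibrium]
A law $F\in\sP$ is a (symmetric) equilibrium with value $v:=\int r_F\,dF$ if $r_F(t)\ge v$ for all $t\in[0,1]$. Its price of anarchy is $\bbE_FN^n/\inf_{G\in\sP}\bbE_GN^n$.
\end{definition}

We proceed in three steps. Section~\ref{sec:interval} shows that $h(\ell)$ is the largest mass an interval of length $\ell$ can carry if overflow is to have exponent at least $J$. Section~\ref{sec:opt} packs a unit mass into $[0,1]$ under this constraint, keeping track of powers of $n$. Section~\ref{sec:eq} uses a comparison inequality to transfer these estimates to equilibria.

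\section{The Admissible Mass of an Interval}\label{sec:interval}

\subsection{Rate functions}
For $p\in[0,1]$ let
\[
\Lambda_p(\theta):=\log\big(1+p(M(\theta)-1)\big),\qquad L(p,x):=\sup_{\theta\ge0}\{\theta x-\Lambda_p(\theta)\}.
\]
Then $\Lambda_p$ is the cumulant generating function of $\nu_1\ind\{T_1\in I\}$ when $F(I)=p$, and $f(\ell)=L(\ell,w+\ell)$. If $x\le p\rho$ then $L(p,x)=0$. If $p>0$ and $x>p\rho$, then by \eqref{eq:steep} and strict concavity the supremum is attained at the unique root $\theta(p,x)\in(0,\theta_\infty)$ of $\Lambda_p'(\theta)=x$. On this region $\theta(p,x)$ and $L(p,x)$ are smooth by the implicit function theorem, with $L>0$ and $\partial_pL<0$.

\begin{lemma}\label{lem:f}
The function $f$ is strictly convex and has a unique minimizer $\ell^*\in(0,1]$. The set $\sK$ is a nonempty subset of $\{\lfloor1/\ell^*\rfloor,\lceil1/\ell^*\rceil\}$, and $0<f(\ell^*)\le J<\theta_\infty w$.
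\end{lemma}

\begin{proof}
Since $w+\ell>\rho\ell$ on $[0,1]$, the function $f$ is positive and continuous on $(0,1]$, and the supremum in \eqref{eq:f} is attained at a positive $\theta$. For each $\theta\in(0,\theta_\infty)$ the expression in braces is strictly convex in $\ell$. Hence so is $f$.

Fixing $\theta$ shows that $\liminf_{\ell\downarrow0}f(\ell)\ge\theta_\infty w$. We claim that $f(\ell)<\theta_\infty w$ for all small $\ell$. This is trivial if $\theta_\infty=\infty$. Otherwise choose $\theta_1<\theta_\infty$ with $M(\theta_1)\ge1+2\theta_\infty$. Splitting the supremum at $\theta_1$ gives
\[
f(\ell)\le\max\big\{\theta_1(w+\ell),\ \theta_\infty(w+\ell)-\log(1+2\theta_\infty\ell)\big\},
\]
which proves the claim. So $f$ attains its minimum, and $f(1/q)<\theta_\infty w$ for large $q$. The remaining assertions follow from strict convexity.
\end{proof}

The key property of $h$ is that it is convex, whatever the service distribution.

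\begin{lemma}\label{lem:h}
The function $h$ in \eqref{eq:H} has the following properties on $[0,1]$.
\begin{enumerate}
\item[(a)] The supremum is attained, and all maximizers lie in a compact interval $\Theta\subset(0,\theta_\infty)$ that does not depend on $\ell$.
\item[(b)] $h$ is Lipschitz and $h(0)>0$. For some $\gamma>0$, $h(\ell)-\gamma\ell$ is nondecreasing and $h(\ell)-\gamma\ell^2$ is convex.
\item[(c)] For $p\in(0,1]$, the numbers $L(p,w+\ell)-J$ and $h(\ell)-p$ have the same sign.
\item[(d)] On the interval $\sD:=\{\ell:h(\ell)\le1\}$ the maximizer $\theta_\ell$ is unique and satisfies $\Lambda_{h(\ell)}'(\theta_\ell)=w+\ell$. Both $h(\ell)$ and $\theta_\ell$ are smooth there.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_\theta(\ell)$ be the ratio in \eqref{eq:H}. It is negative for $\theta<J/(w+1)$. By \eqref{eq:steep} it tends to zero as $\theta\uparrow\theta_\infty$, uniformly in $\ell$. For a fixed $\theta\in(J/w,\theta_\infty)$ we have $h_\theta(\ell)\ge h_\theta(0)>0$. This proves (a) and $h(0)>0$. For $\theta\in\Theta$, the first two derivatives of $h_\theta$ lie between two positive constants. Taking the supremum gives (b).

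The numbers $h_\theta(\ell)-p$ and $\theta(w+\ell)-\Lambda_p(\theta)-J$ have the same sign. Since both suprema are attained and $J>0$, this gives (c). For $\ell\in\sD$ it follows that $L(h(\ell),w+\ell)=J$, and that every maximizer equals $\theta(h(\ell),w+\ell)$. As $\partial_pL<0$, the implicit function theorem gives (d).
\end{proof}

By (c) and the definition of $J$,
\begin{equation}\label{eq:cover}
q\,h(1/q)\ge1\quad\text{for all }q\in\bbN,\quad\text{with equality exactly for }q\in\sK .
\end{equation}
For $\ell\notin\sD$ let $\theta_\ell$ be any maximizer, and for all $\ell$ set
\[
\kappa_\ell:=\frac{M(\theta_\ell)-1}{1+h(\ell)(M(\theta_\ell)-1)} .
\]
Then $c\le\kappa_\ell\le C$ on $[0,1]$, and $\kappa_\ell$ is Lipschitz on $\sD$. The definition of $h$ gives the identity
\begin{equation}\label{eq:id}
e^{\Lambda_p(\theta_\ell)-\theta_\ell(w+\ell)}=e^{-J}\big(1+\kappa_\ell(p-h(\ell))\big),\qquad p,\ell\in[0,1].
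\end{equation}

\begin{proposition}[Waves]\label{prop:waves}
$H$ is a distribution function on $[0,1]$ whose only atom is $H(0)=h(0)>0$. There are times $0=\tau_0<\tau_1<\cdots<\tau_{k-1}\le\tau_k=1$ such that $H$ has density $h'(t/j)$ on $(\tau_{j-1},\tau_j)$. Here $\tau_{k-1}=1$ if and only if $k-1\in\sK$. The density is positive and strictly increasing on each of these intervals, and it jumps down at each $\tau_j\in(0,1)$.
\end{proposition}

\begin{proof}
Let $\phi_j(t):=jh(t/j)$. Each $\phi_j$ is continuous and increasing, $H(0)=h(0)$, and $H(1)=1$ by \eqref{eq:cover}. Since $h$ is strictly convex, $\phi_{j+1}(t)-\phi_j(t)$ is strictly decreasing in $t$ and, for $t>0$, strictly increasing in $j$. At $t=0$ it equals $h(0)>0$. At $t=1$ it is positive exactly when $j\ge k$, by \eqref{eq:cover}.

So for each $j<k$ this difference has a unique zero $\tau_j\in(0,1]$. These zeros increase strictly with $j$, and $H=\phi_j$ on $[\tau_{j-1},\tau_j]$. There $t/j\in\sD$, because $H\le1$. The claims about the density follow from Lemma~\ref{lem:h}(b) and (d).
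\end{proof}

\subsection{Uniform tail estimates}

\begin{lemma}\label{lem:BR}
Fix $p_0,B>0$. Let $\zeta_1,\ldots,\zeta_n\in[0,1]$ be i.i.d., independent of the $\nu_i$, with $\bbP(\zeta_1=1)\ge p_0$. Let $\xi_i:=\zeta_i\nu_i$, $y\in\mathbb R$, $Y:=\sum_{i=1}^n\xi_i-y$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $\bbP(Y>0)\le Cn^{-1/2}\,\bbE e^{\theta Y}$.
\item[(b)] If $\big|n\,\bbE[\xi_1e^{\theta\xi_1}]/\bbE[e^{\theta\xi_1}]-y\big|\le B\sqrt n$ and $n$ is large, then $\bbP(Y>0)\ge cn^{-1/2}\,\bbE e^{\theta Y}$.
\end{enumerate}
The constants may depend on $p_0$ and $B$, but not on $y$, $\theta$ or the law of $\zeta_1$.
\end{lemma}

\begin{proof}
Let $\tilde\bbP$ have density $e^{\theta Y}/\bbE e^{\theta Y}$, so that $\bbP(Y>0)=\bbE[e^{\theta Y}]\,\tilde\bbE[e^{-\theta Y};Y>0]$. Under $\tilde\bbP$ the $\xi_i$ are i.i.d., with third moment at most $M'''(\theta)\le C$. Also $\tilde\bbP(\zeta_1=1)\ge p_0$, so their variance is at least $p_0(\log M)''(\theta)\ge c$. By the Berry--Esseen theorem, the $\tilde\bbP$-distribution function of $Y$ is within $Cn^{-1/2}$ of the normal one with the same mean and variance.

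Hence $\tilde\bbP(i<Y\le i+1)\le Cn^{-1/2}$ for every $i$. Summing against $e^{-\theta i}$ over $i\ge0$ gives (a). In case (b), $|\tilde\bbE Y|\le B\sqrt n$, so $\tilde\bbP(0<Y\le R)\ge(cR-C)n^{-1/2}$ for $0<R\le\sqrt n$. A large fixed $R$ gives (b).
\end{proof}

Let $\Gamma_n:=\{0,1/n,\ldots,1\}$.

\begin{lemma}\label{lem:risk}
For $F\in\sP$ and $t,u\in[0,1]$, put $p_s:=F[s,t]-(1-u)F\{t\}$. Then
\begin{equation}\label{eq:risk}
r_F(t,u)\le Ce^{-nJ}\sum_{s\in\Gamma_n,\ s\le t}\exp\big\{n\kappa_{t-s}\,(p_s-h(t-s))\big\}.
\end{equation}
For any fixed $p_0>0$, the terms with $p_s\ge p_0$ may be multiplied by $n^{-1/2}$, with $C$ then depending on $p_0$.
\end{lemma}

\begin{proof}
Let $\nu_0/n$ be the requirement of the tagged job. Each other job arrives in $[s,t]$ and ahead of the tagged job with probability $p_s$. Apply \eqref{eq:W} to the jobs ahead and round $s$ down to $\Gamma_n$. Increasing the number of other jobs from $n-1$ to $n$, we get
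\[
r_F(t,u)\le\sum_{s\in\Gamma_n,\ s\le t}\bbP\Big(\sum_{i=1}^n\zeta_i^s\nu_i>n(w+t-s)-1-\nu_0\Big),
\]
where the $\zeta^s_i$ are Bernoulli with mean $p_s$. Condition on $\nu_0$ and apply Chernoff's bound, or Lemma~\ref{lem:BR}(a) if $p_s\ge p_0$, with $\theta=\theta_{t-s}$. Now use \eqref{eq:id}, the inequality $1+x\le e^x$, and the bound $\bbE e^{\theta(1+\nu_0)}\le C$ on $\Theta$.
\end{proof}

\begin{lemma}\label{lem:constraint}
For large $n$, every $F\in\sP$ with $P_n(F)\le n^2e^{-nJ}$ satisfies
\[
F[s,t]\le h(t-s)+Cn^{-1}\log n,\qquad0\le s\le t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\delta:=6(\inf_\ell\kappa_\ell)^{-1}n^{-1}\log n$ and $\ell:=t-s$. Suppose that $F[s,t]>p:=h(\ell)+\delta$. Then $\ell\in\sD$ and $h(0)\le p<1$, and Lemma~\ref{lem:h}(d) gives $n\Lambda_p'(\theta_\ell)=n(w+\ell)+O(\log n)$. The probability that $A^n[s,t]>w+\ell$ increases with $F[s,t]$. So by Lemma~\ref{lem:BR}(b) and \eqref{eq:id},
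\[
P_n(F)\ge cn^{-1/2}e^{-nJ}(1+\kappa_\ell\delta)^n\ge cn^{5/2}e^{-nJ}.
\]
For large $n$ this is a contradiction.
\end{proof}

\section{Optimal Scattering}\label{sec:opt}

\subsection{A lower bound for every scattering law}
One of $k$ equal blocks of the horizon must carry mass at least $1/k$, so no law has an exponent larger than $J$. To find the power of $n$, we let the interior endpoints of the blocks range over windows of width $n^{-1/2}$. Put $U_0:=\{0\}$, $U_k:=\{1\}$ and
\[
U_j:=\big\{j/k+i/n:\ i=0,\ldots,\lceil\sqrt n\,\rceil-1\big\},\qquad0<j<k .
\]

\begin{proposition}\label{prop:product}
For large $n$, every $F\in\sP$ with $P_n(F)\le n^2e^{-nJ}$ satisfies
\[
\prod_{j=1}^k\bbP_F\Big(\max_{t\in U_j}W^n(t)>w\Big)\ge c\,n^{k/2-1}e^{-knJ}.
\]
\end{proposition}

\begin{proof}
Let $\hat F(0):=0$ and $\hat F(t):=F(t)$ for $t>0$. We first note that
\begin{equation}\label{eq:window}
|\hat F(t)-j/k|\le Cn^{-1/2},\qquad t\in U_j,\ 0\le j\le k .
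\end{equation}
This is trivial for $j\in\{0,k\}$. Otherwise cover $[0,t]$ by $j$ equal intervals and $[t,1]$ by $k-j$ equal intervals. Each has length $1/k+O(n^{-1/2})$. Since $h(1/k)=1/k$, Lemma~\ref{lem:constraint} shows that each has mass at most $1/k+Cn^{-1/2}$. This gives \eqref{eq:window}.

Write $\theta:=\theta_{1/k}$ and $\kappa:=\kappa_{1/k}$, and define
\[
\psi(t):=n\kappa\big(\hat F(t)-j/k\big)-n\theta(t-j/k)\quad(t\in U_j),\qquad S_j^\pm:=\sum_{t\in U_j}e^{\pm\psi(t)} .
\]
Fix $j\in\{1,\ldots,k\}$. For $s\in U_{j-1}$ and $t\in U_j$, let $I(s,t)$ be $(s,t]$ if $j>1$ and $[0,t]$ if $j=1$. Its mass is $\hat F(t)-\hat F(s)$. Put
\[
Y(s,t):=n\big(A^n(I(s,t))-w-(t-s)\big),\qquad Z_j:=\sum_{s\in U_{j-1}}\sum_{t\in U_j}\ind\{Y(s,t)>0\}.
\]
If $Z_j>0$ then $W^n(t)>w$ for some $t\in U_j$. We apply the second moment method to $Z_j$.

\emph{First moment.} Let $p:=\hat F(t)-\hat F(s)=1/k+O(n^{-1/2})$. By \eqref{eq:id} with $\ell=1/k$,
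\[
\bbE e^{\theta Y(s,t)}=e^{-nJ-n\theta(t-s-1/k)}\big(1+\kappa(p-1/k)\big)^n\ge c\,e^{-nJ}e^{\psi(t)-\psi(s)} .
\]
Also $n\Lambda_p'(\theta)=n(w+t-s)+O(\sqrt n)$ by Lemma~\ref{lem:h}(d). So Lemma~\ref{lem:BR}(b) gives
\begin{equation}\label{eq:first}
\bbE Z_j\ge c\,n^{-1/2}e^{-nJ}S_{j-1}^-S_j^+ .
\end{equation}

\emph{Second moment.} If $Y(s,t)$ and $Y(s',t')$ are both positive, so is their average $\bar Y$. This average is symmetric in $s,s'$ and in $t,t'$, so in estimating it we may take $s\le s'$ and $t\le t'$. In $\bar Y$ a job has weight $1$ if it arrives in $I(s',t)$, weight $1/2$ if it arrives in $(s,s']\cup(t,t']$, and weight $0$ otherwise. Let
\[
\beta:=\frac{M(\theta/2)-1}{M(\theta)-1},\qquad\eta:=\theta\Big(\frac12-\beta\Big).
\]
Strict convexity of $M$ gives $0<\beta<1/2$, so $\eta>0$. The weighted service time of one job has cumulant generating function equal at $\theta$ to $\Lambda_{\bar p}(\theta)$, where
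\[
\bar p:=(1-\beta)\hat F(t)+\beta\hat F(t')-(1-\beta)\hat F(s')-\beta\hat F(s).
\]
Let $\bar\ell:=(1-\beta)t+\beta t'-(1-\beta)s'-\beta s$ and $d:=|t'-t|+|s'-s|$. The average length of the two intervals is $\bar\ell+(\frac12-\beta)d$. Therefore \eqref{eq:id} gives
\begin{align*}
\bbE e^{\theta\bar Y}&\le e^{-nJ}\exp\big\{n\kappa(\bar p-1/k)-n\theta(\bar\ell-1/k)-n\eta d\big\}\\
&=e^{-nJ}\,e^{(1-\beta)\psi(t)+\beta\psi(t')}\,e^{-(1-\beta)\psi(s')-\beta\psi(s)}\,e^{-n\eta d}\\
&\le e^{-nJ}\big(e^{\psi(t)}+e^{\psi(t')}\big)\big(e^{-\psi(s)}+e^{-\psi(s')}\big)e^{-n\eta d}.
\end{align*}
The last expression has the same symmetries as $\bar Y$, so the bound holds for every ordering. Since $F(I(s',t))\ge1/(2k)$ for large $n$, Lemma~\ref{lem:BR}(a) applies to $\bar Y$. The points of each window are $1/n$ apart, so the factor $e^{-n\eta d}$ produces convergent geometric series. Summing over $s,s',t,t'$ gives
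\begin{equation}\label{eq:second}
\bbE Z_j^2\le Cn^{-1/2}e^{-nJ}S_{j-1}^-S_j^+ .
\end{equation}

By \eqref{eq:first} and \eqref{eq:second},
\[
\bbP(Z_j>0)\ge\frac{(\bbE Z_j)^2}{\bbE Z_j^2}\ge cn^{-1/2}e^{-nJ}S^-_{j-1}S_j^+ .
\]
Now multiply over $j$. We have $S_0^-=S_k^+=1$. For $0<j<k$, the Cauchy--Schwarz inequality gives $S_j^+S_j^-\ge|U_j|^2\ge n$. The product is therefore at least $cn^{-k/2}n^{k-1}e^{-knJ}$.
\end{proof}

\subsection{Laws that attain the bound}
The \emph{critical blocks} are the intervals $[(j-1)/q,j/q]$ with $q\in\sK$ and $1\le j\le q$. We first build a law for which the constraint $G[s,t]\le h(t-s)$ binds only on these blocks. For an endpoint $a$ of a critical block let
\[
d_a(t):=\begin{cases}(t-a)^2,&0<a<1,\\ \ind\{t\ne a\},&a\in\{0,1\}.\end{cases}
\]
Let $\Delta(s,t)$ be the minimum of $d_a(s)+d_b(t)$ over all critical blocks $[a,b]$. Note that $(t-a)^2\le d_a(t)\le1$.

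\begin{lemma}\label{lem:G}
There is a law $G\in\sP$, with a density on $(0,1)$ lying between two positive constants, such that
\[
G[s,t]\le h(t-s)-c\,\Delta(s,t),\qquad0\le s\le t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\pi(\ell):=\prod_{q\in\sK}(\ell-1/q)^2$ and $g:=h-\eps\pi$. For a small fixed $\eps>0$, the function $g$ has the properties in Lemma~\ref{lem:h}(b), and $g\ge h(0)/2$. It also satisfies \eqref{eq:cover}, since only the finitely many $q\le2/h(0)$ need to be checked. Define
\[
G_1(t):=\min_{i\in\bbN}\,i\,g(t/i).
\]
Then $G_1(1)=1$, and only indices $i\le2/h(0)$ can attain the minimum. So $G_1$ is a distribution function with an atom at $0$ and a density on $(0,1]$ between two positive constants.

We claim that for all $s\le t$ there is a critical block $[a,b]$ with
\begin{equation}\label{eq:slack}
h(t-s)-G_1[s,t]\ge c\big\{d_a(s)+(t-b)^2\big\}.
\end{equation}
Let $\ell:=t-s$ and choose $q\in\sK$ with $1/q$ nearest to $\ell$, so that $\pi(\ell)\ge c(\ell-1/q)^2$. If $s=0$, then $G_1[0,t]\le g(t)$, and the block $[0,1/q]$ will do.

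If $s>0$, choose $i$ with $G_1(s)=ig(s/i)$. Strong convexity gives
\[
G_1(t)\le(i+1)\,g\Big(\frac t{i+1}\Big)\le ig(s/i)+g(\ell)-c(s/i-\ell)^2 .
\]
As $i$ is bounded, it follows that
\[
h(\ell)-G_1[s,t]\ge c\big\{(\ell-1/q)^2+(s/i-\ell)^2\big\}\ge c\Big\{\Big(s-\frac iq\Big)^2+\Big(t-\frac{i+1}q\Big)^2\Big\}.
\]
If $i<q$, this is \eqref{eq:slack} for the block $[i/q,(i+1)/q]$. If $i\ge q$, the right-hand side is at least $c/k^2$, and any block will do. The claim follows.

Let $G_2$ be the image of $G_1$ under $t\mapsto1-t$. This map permutes the critical blocks, so for some critical block $[a',b']$,
\[
h(t-s)-G_2[s,t]\ge c\big\{(s-a')^2+d_{b'}(t)\big\}.
\]
Put $G:=(G_1+G_2)/2$ and average the two inequalities. If the blocks coincide, we obtain the assertion. If they differ, the average is at least $c\{(a-a')^2+(b-b')^2\}$. This is bounded away from zero, while $\Delta\le2$.
\end{proof}

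Next we move masses of order $n^{-1}\log n$ between the blocks, so that their contributions have the same order. We do this in two ways. The first will be used for equilibria.

\begin{proposition}\label{prop:upper}
For large $n$ there are laws $G_n^0,G_n^1\in\sP$ with
\[
\sup_{0\le t\le1}r_{G_n^0}(t,1)\le Cn^{-1/(2k)}e^{-nJ}\qquad\text{and}\qquad\bbE_{G_n^1}N^n\le Cn^{1/2-1/k}e^{-nJ}.
\]
\end{proposition}

\begin{proof}
Fix $\sigma\in\{0,1\}$ and let $\alpha_q:=\sigma/2-(1+\sigma)/(2q)$. This increases with $q$, and $\alpha_k$ is the required power of $n$. Let $\omega(a):=1/2$ for $0<a<1$, and $\omega(0):=\omega(1):=0$. Choose a polynomial $\chi$ with $\chi(0)=\chi(1)=0$ such that
\begin{equation}\label{eq:chi}
\kappa_{1/q}\big(\chi(b)-\chi(a)\big)=\alpha_q+\tfrac12-\omega(a)-\sigma\omega(b)
\end{equation}
for each $q\in\sK$ and each critical block $[a,b]$ of length $1/q$. These requirements are consistent. Indeed, for each $q$ the right-hand sides sum to zero. If $\sK$ has two elements, they are consecutive, so the two partitions have no interior point in common.

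With $G$ from Lemma~\ref{lem:G}, set
\[
G_n^\sigma(dt):=G(dt)+\frac{\log n}n\,\chi'(t)\,dt .
\]
For large $n$ this is a probability measure with the same atoms as $G$, and its density on $(0,1)$ lies between two positive constants. We apply Lemma~\ref{lem:risk} to it. By Lemma~\ref{lem:G}, the exponent in the term indexed by $s$ is at most
\begin{equation}\label{eq:expo}
-cn\big\{\Delta(s,t)+(1-u)G\{t\}\big\}+\kappa_{t-s}\big(\chi(t)-\chi(s)\big)\log n .
\end{equation}

Fix a small $\delta\in(0,1)$. The terms with $\Delta(s,t)\ge\delta$ sum to at most $Ce^{-cn}$. Suppose instead that $\Delta(s,t)=d_a(s)+d_b(t)<\delta$, where $[a,b]$ has length $1/q$. If $\delta$ is small enough, then $t-s\in\sD$ and $t-s\ge1/(2k)$. So $p_s$ is bounded below, and the factor $n^{-1/2}$ is available. Since $\kappa_\ell$ is Lipschitz on $\sD$, the coefficient of $\log n$ in \eqref{eq:expo} differs from \eqref{eq:chi} by at most $C\sqrt{\Delta(s,t)}$. This error is absorbed, because $C\sqrt\Delta\,\log n\le\frac c2n\Delta+O(n^{-1}\log^2n)$. Including the factor $n^{-1/2}$, the term is therefore at most
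\[
Cn^{\alpha_k-\omega(a)-\sigma\omega(b)}\exp\big\{-cn\big(d_a(s)+d_b(t)+(1-u)G\{t\}\big)\big\}.
\]
Now $\sum_{s\in\Gamma_n}e^{-cnd_a(s)}\le Cn^{\omega(a)}$. Summing over $s$ and over the critical blocks gives
\[
r_{G_n^\sigma}(t,u)\le Ce^{-nJ}\Big(e^{-cn}+n^{\alpha_k}\sum_{[a,b]}n^{-\sigma\omega(b)}e^{-cn(d_b(t)+(1-u)G\{t\})}\Big).
\]
For $\sigma=0$ this proves the first bound. For $\sigma=1$, in view of \eqref{eq:EN}, it remains to check that
\[
n\int\!\!\int_0^1e^{-cn(d_b(t)+(1-u)G\{t\})}\,du\,G_n^1(dt)\le Cn^{\omega(b)} .
\]
If $b<1$, the bounded density contributes $O(\sqrt n)$, and the atoms contribute an exponentially small amount. If $b=1$, the set $[0,1)$ contributes at most $ne^{-cn}$, and the atom at $1$ contributes $nG\{1\}\int_0^1e^{-cn(1-u)G\{1\}}du\le1/c$.
\end{proof}

\begin{theorem}[Optimal Scattering]\label{thm:opt}
Under Assumption~\ref{as}, with $J$ and $k$ as in \eqref{eq:J}, the following hold.
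\begin{enumerate}
\item[(a)] $\displaystyle\inf_{F\in\sP}P_n(F)\asymp\inf_{F\in\sP}\bbE_FN^n\asymp n^{1/2-1/k}e^{-nJ}$.
\item[(b)] A fixed law $F$ satisfies $n^{-1}\log P_n(F)\to-J$ if and only if $F[s,t]\le h(t-s)$ for all $0\le s\le t\le1$. Such laws exist.
\item[(c)] For the uniform law, $n^{-1}\log P_n(F)\to-f(\ell^*)$. If $1/\ell^*$ is an integer then $f(\ell^*)=J$, and otherwise $f(\ell^*)<J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each factor in Proposition~\ref{prop:product} is at most $P_n(F)$. So every $F$ satisfies either $P_n(F)>n^2e^{-nJ}$ or $P_n(F)^k\ge cn^{k/2-1}e^{-knJ}$. This is the lower bound. The upper bound is Proposition~\ref{prop:upper}.

(b) If the inequalities hold, then \eqref{eq:EN} and \eqref{eq:risk} give $P_n(F)\le Cn^2e^{-nJ}$, and (a) gives the matching lower bound. Lemma~\ref{lem:G} supplies an example. If $F[s,t]>h(t-s)$ for some interval, then Cram\'er's theorem for $A^n[s,t]$ and Lemma~\ref{lem:h}(c) give
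\[
\liminf_{n\to\infty}n^{-1}\log P_n(F)\ge-L\big(F[s,t],w+t-s\big)>-J .
\]

(c) Cram\'er's theorem for $A^n[0,\ell^*]$ gives the lower bound. The proofs of Lemmas~\ref{lem:h}, \ref{lem:BR} and~\ref{lem:risk} use nothing about $J$ except that $0<J<\theta_\infty w$, so they remain valid with $f(\ell^*)$ in its place. The corresponding function $h$ satisfies $h(\ell)\ge\ell$ by Lemma~\ref{lem:h}(c). Hence $P_n(F)\le Cn^2e^{-nf(\ell^*)}$. The last assertion holds because $\ell^*$ is the only minimizer of $f$.
\end{proof}

To illustrate, let the service times be exponential with mean $\rho\le1$. The expression in \eqref{eq:f} is concave in $\theta$ and convex in $\ell$. Setting both partial derivatives to zero gives a saddle point with $\theta=1/\rho-1/(1+w)$ and
\[
\ell^*=\frac{\rho w}{1+w-\rho},\qquad f(\ell^*)=\frac w\rho-\log(1+w).
\]
In particular, every value of $k$ occurs. For $\rho=1/2$ we have $1/\ell^*=2+1/w$, so uniform scattering has the optimal exponent exactly when $w\in\{1,\frac12,\frac13,\ldots\}$. The gain can be small: for $w=2$, numerically, $f(\ell^*)\approx2.901$ and $J\approx2.908$.

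However, the ratio $J/f(\ell^*)$ is unbounded over our class of models. Take gamma service times with mean $2$ and shape $m$, and let $w=1+\eps$ with $0<\eps<1$. Since $M(\theta)\ge e^{2\theta}$,
\[
f(\ell^*)\le f(1-\eps)\le-\log(1-\eps)\qquad\text{for every }m .
\]
As $m\to\infty$ we have $M(\theta)\to e^{2\theta}$ for each $\theta$, so $f(1)\to\infty$. For $\ell\le1/2$, take $\theta=1/2$ in \eqref{eq:f} and use Hoeffding's bound $\log(1-\ell+\ell e)\le\ell+1/8$. This gives $f(\ell)\ge1/8-o(1)$ uniformly. Thus $\liminf_{m\to\infty}J\ge1/8$, however small $\eps$ is.

\section{Selfish Scattering}\label{sec:eq}

\subsection{Equilibria for a fixed population}
The structural facts in the next lemma are familiar from Markovian arrival games \cite{HR15,HR21}. We prove them for general service times.

\begin{lemma}\label{lem:exist}
For every $n\ge2$ an equilibrium exists. If $F$ is an equilibrium with value $v$, then $F$ has no atom in $(0,1]$, and
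\[
\bbP_F(W^n(t)>w)\le v\qquad\text{whenever }F(t)>F(0).
\]
\end{lemma}

\begin{proof}
Let $F\in\sP$, and let $V$ be the workload process of $n-1$ jobs, with $V(0-):=0$. The function $\Phi(x):=\bbP(x+\nu_1/n>w)$ is continuous and nondecreasing, and
\[
\bbE\,\Phi(V(t-))=r_F(t,0)\le r_F(t)\le r_F(t,1)=\bbE\,\Phi(V(t)).
\]
Hence $r_F(s)\to r_F(t,0)$ as $s\uparrow t$. If $t$ is not an atom, these quantities coincide and $r_F$ is continuous at $t$. If $t$ is an atom, then $r_F(t)>r_F(t,0)$. Indeed, with positive probability the tagged job requires less than $w$, while all the others arrive at $t$, precede it, and require more than $w$.

\emph{Existence.} Restrict the epochs to $\{0,1/m,\ldots,1\}$. The resulting finite symmetric game has a symmetric mixed equilibrium $F_m$ \cite{Na}, with value $v_m$. Along a subsequence, $F_m$ converges weakly to some $F$. Realize this convergence almost surely. Attach the service times to positions in the order of arrival, which does not change any distribution.

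By induction on the position, the work found by each job converges almost surely. So does the indicator that it is late, because $\nu_1$ is atomless. By \eqref{eq:EN}, $v_m\to v:=\int r_F\,dF$. If $t$ is not an atom of $F$ and the grid points $t_m$ tend to $t$, then the position of a tagged job arriving at $t_m$ is eventually constant. The same argument gives $r_F(t)=\lim r_{F_m}(t_m)\ge v$.

For an atom $t>0$, approaching from the left through non-atoms gives $r_F(t)\ge r_F(t,0)\ge v$. Finally, $r_F(0)$ is a continuous nondecreasing function of $F\{0\}$, and $\limsup F_m\{0\}\le F\{0\}$. So $r_F(0)\ge v$ as well, and $F$ is an equilibrium.

\emph{Structure.} In any equilibrium, $r_F=v$ holds $F$-almost everywhere. An atom at $t>0$ would give $v=r_F(t)>r_F(t,0)\ge v$, which is impossible. So on $(0,1]$ the function $r_F=r_F(\cdot,1)$ is continuous, and it equals $v$ at every point of the support.

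If $F(t)>F(0)$, the largest point $a$ of the support in $[0,t]$ is positive. No job arrives in $(a,t]$, so $r_F(t,1)\le r_F(a,1)=v$. By \eqref{eq:W}, moving one of the $n$ epochs to $t$ cannot decrease $W^n(t)$. Hence $\bbP_F(W^n(t)>w)\le r_F(t,1)\le v$.
\end{proof}

The next inequality bounds the value of an equilibrium by the largest risk under \emph{any} law.

\begin{lemma}[Comparison]\label{lem:compare}
For all $F,G\in\sP$, $\ \inf_tr_F(t,1)\le\sup_tr_G(t,1)$.
\end{lemma}

\begin{proof}
Let $D(t):=G(t)-F(t)$ and $D(0-):=0$, and note that $\sup D\ge D(1)=0$. Given $\eps\in(0,1)$, choose $t$ with $D(t)\ge\sup D-\eps$. Then
\[
G[s,t]-F[s,t]=D(t)-D(s-)\ge-\eps,\qquad0\le s\le t .
\]
Define the age of job $i$ as $X_i:=t-T_i$ if $T_i\le t$, and $X_i:=\infty$ otherwise. The distribution function of the age under $G$ is at least that under $F$, minus $\eps$. With $U$ uniform on $(0,1)$, evaluate the quantile function under $F$ at $U$, and that under $G$ at $U-\eps$ modulo $1$. The age under $G$ is then at most the age under $F$ whenever $U>\eps$.

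Couple the $n-1$ untagged jobs in this way, independently and with common service times. Their workload at $t$ is $\max_{0\le x\le t}\{n^{-1}\sum_i\nu_i\ind\{X_i\le x\}-x\}$, which is nonincreasing in each age. Hence $r_F(t,1)\le r_G(t,1)+n\eps$. Let $\eps\to0$.
\end{proof}

\subsection{The large population limit}
An equilibrium $F$ with value $v$ satisfies
\begin{equation}\label{eq:sandwich}
n^{-1}P_n(F)\le v\le\inf_tr_F(t,1).
\end{equation}
These two inequalities already determine the limit.

\begin{proposition}\label{prop:shape}
For large $n$, every pair $(F,v)$ satisfying \eqref{eq:sandwich} also satisfies
\[
cn^{-3/2}e^{-nJ}\le v\le Cn^{-1/(2k)}e^{-nJ}\qquad\text{and}\qquad\sup_{0\le t\le1}|F(t)-H(t)|\le C\,\frac{\log n}n .
\]
\end{proposition}

\begin{proof}
The lower bound on $v$ follows from Theorem~\ref{thm:opt}(a). The upper bound follows from Lemma~\ref{lem:compare}, applied with the law $G_n^0$ of Proposition~\ref{prop:upper}.

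In particular $P_n(F)\le nv\le n^2e^{-nJ}$, so Lemma~\ref{lem:constraint} applies. Given $t$, choose $j\le k$ with $H(t)=jh(t/j)$, and cover $[0,t]$ by $j$ equal intervals. This gives $F(t)\le H(t)+Cn^{-1}\log n$.

For the reverse inequality, note that $r_F(t,1)\ge cn^{-3/2}e^{-nJ}$ for every $t$. So some term of the sum in \eqref{eq:risk} is at least $cn^{-5/2}$. In other words, for every $t$ there is an $s\in\Gamma_n\cap[0,t]$ with
\begin{equation}\label{eq:tight}
F[s,t]\ge h(t-s)-Cn^{-1}\log n .
\end{equation}
Start from $t_1:=t$ and take $s_1$ as in \eqref{eq:tight}. If $s_1>0$, repeat with $t_2:=s_1-1/n$, and so on. The intervals $[s_i,t_i]$ are disjoint, and for large $n$ each has mass at least $h(0)/2$. So the procedure stops with $s_j=0$ for some $j\le2/h(0)$. The lengths sum to $t-(j-1)/n$. Since $h$ is convex and Lipschitz,
\[
F(t)\ge\sum_{i=1}^jh(t_i-s_i)-C\frac{\log n}n\ge jh(t/j)-C\frac{\log n}n\ge H(t)-C\frac{\log n}n .\qedhere
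\]
\end{proof}

\begin{theorem}[Selfish Scattering]\label{thm:eq}
Under Assumption~\ref{as}, an equilibrium exists for every $n\ge2$. Every sequence of equilibria $F_n$, with values $v_n$, satisfies
\[
\sup_{0\le t\le1}|F_n(t)-H(t)|=O\Big(\frac{\log n}n\Big),\qquad v_n\asymp n^{-1/(2k)}e^{-nJ},
\]
and its price of anarchy is
\[
\frac{\bbE_{F_n}N^n}{\inf_{G\in\sP}\bbE_GN^n}\asymp n^{(k+1)/(2k)} .
\]
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. The convergence and the upper bound on $v_n$ are in Proposition~\ref{prop:shape}.

Since $H(1/k)>H(0)$, we have $F_n(1/k)>F_n(0)$ for large $n$. Lemma~\ref{lem:exist} then gives $\bbP_{F_n}(W^n(t)>w)\le v_n$ for all $t\in[1/k,1]$, and so for all $t\in U_1\cup\cdots\cup U_k$. Also $P_n(F_n)\le nv_n\le n^2e^{-nJ}$. Proposition~\ref{prop:product} and the union bound now yield
\[
cn^{k/2-1}e^{-knJ}\le\prod_{j=1}^k\big(|U_j|\,v_n\big)\le Cn^{(k-1)/2}\,v_n^k .
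\]
Hence $v_n\ge cn^{-1/(2k)}e^{-nJ}$. Finally $\bbE_{F_n}N^n=nv_n$, and Theorem~\ref{thm:opt}(a) gives the price of anarchy.
\end{proof}

For exponential service with $\rho=1/2$ and $w=1$, we have $\ell^*=1/3$, $\sK=\{3\}$ and $J=2-\log2$. The least possible expected number of late jobs has order $n^{1/6}(2/e^2)^n$. In equilibrium it has order $n^{5/6}(2/e^2)^n$. The uniform law has the optimal exponent in this example, yet the equilibria converge to an opening batch followed by three waves.

\subsection{Finite buffers}
Suppose now that $w$ is the capacity of a buffer. A job that would take the workload above $w$ is rejected and adds no work. Define equilibria as before, with the probability of rejection as the risk.

\begin{corollary}\label{cor:loss}
Under Assumption~\ref{as}, the finite-buffer game has an equilibrium for every $n\ge2$. Every sequence of equilibria $F_n$, with values $v_n$, satisfies $\sup_t|F_n(t)-H(t)|=O(n^{-1}\log n)$ and $n^{-1}\log v_n\to-J$.
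\end{corollary}

\begin{proof}
The existence proof in Lemma~\ref{lem:exist} applies with `rejected' in place of `late'. Now run the finite and infinite buffers on the same input. The finite buffer never holds more work, so $v_n\le r_{F_n}(t,1)$ for all $t$, where $r_{F_n}$ still refers to the infinite buffer. The two systems agree until the first rejection, so some job is rejected exactly when $N^n\ge1$. Hence $P_n(F_n)\le nv_n$. Thus \eqref{eq:sandwich} holds and Proposition~\ref{prop:shape} applies.
\end{proof}

\section{Conclusions}
Under uniform scattering, the overflow exponent of the $RS/GI/1$ queue is a minimum over all build-up times. For service times satisfying Assumption~\ref{as}, optimal scattering reduces this to a minimum over the build-up times that divide the horizon. Selfish jobs attain the same exponent. Apart from ties in \eqref{eq:J}, the minimizing integer $k$ is the number of waves in their limiting arrival law. It also fixes the powers of $n$ in the optimal overflow probability, the equilibrium risk and the price of anarchy.

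Several questions remain. We have not identified the leading constants, proved that the equilibrium is unique for fixed $n$, or shown that the equilibrium densities converge. For the finite-buffer game we have the limit and the exponent, but not the exact power of $n$. Finally, bounded service times fall outside our assumptions. For them $h$ can jump to infinity, which suggests that waves may be replaced by batches.

\end{document}
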